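# Thompson Sampling with the Best Mean-Field Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A small inference error in $\alpha$-divergence can ruin Thompson sampling if an adversary chooses the error. Variational methods instead minimize the divergence over a tractable family. For every real $\alpha$, we determine the regret in the $k$-armed Gaussian bandit when each posterior is replaced by the closest factorized Gaussian. The worst-case Bayesian regret is $\Theta(\sqrt T)$ exactly when $\alpha\ge 1-\frac1{2k-1}$, and is linear exactly when $\alpha\le 1-\frac1k$. In between it is $\Theta(T^\gamma(\log T)^{-(1+\gamma)/2})$, where $\gamma=(k-1)(1-\alpha)/\alpha$. Forced exploration never restores the $\sqrt T$ rate. When the prior is fixed as $T$ grows, the largest regret exponent is given by the same formula with $k-1$ in place of $k$. For non-Gaussian priors, only $\alpha=1$ avoids linear worst-case regret.

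## 1 Introduction

Thompson sampling plays the arm that looks best in a draw from the posterior. When the arms are correlated, a common shortcut is to draw from a factorized (mean-field) approximation, fitted by minimizing a divergence. The user must then decide which divergence to minimize.

Phan, Abbasi-Yadkori and Domke (2019) approached this decision through the $\alpha$-divergence. They allowed the approximation to be any distribution within divergence $\epsilon$ of the posterior. For $\alpha>0$ such an approximation can over-explore forever, while for $\alpha\le0$ forced exploration gives sub-linear regret. They therefore recommended $\alpha\le0$ with forced exploration.

We ask what happens when the approximation is the *minimizer* of the $\alpha$-divergence over the mean-field family. No adversary remains, and each $\alpha$ defines an algorithm. The case $\alpha=0$ is the variational method in their simulations. For these algorithms the recommendation is reversed. We prove the following.

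- **The regret has two phase transitions in $\alpha$.** We find the worst-case Bayesian regret over Gaussian priors, up to a factor independent of $T$, for all $\alpha$ and $k$ (Theorem 1). With 50 arms, every $\alpha\le0.98$ gives linear regret, and $\sqrt T$ regret requires $\alpha\ge98/99$.

- **Forced exploration is only a partial repair.** The best schedule turns an exponent $\gamma>1/2$ into $2\gamma/(1+2\gamma)$ (Theorem 2). For $\alpha\le0$ this is $2/3$.

- **Fixing the prior removes exactly one arm from the formula.** This holds for both frequentist and Bayesian regret (Theorem 3).

- **Large $\alpha$ is safe for Gaussian priors, and only $\alpha=1$ is safe in general.** For Gaussian priors, every $\alpha\ge1$ has regret $\tilde O(\sqrt{kT}+k^{3/2})$ (Theorem 4). For general bounded priors, every $\alpha\ne1$ has linear worst-case regret (Theorem 5).

## 2 Background and Notations

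### 2.1 The $k$-armed Bandit Problem

There are $k\ge2$ arms with mean vector $m^*$. At time $t$ the learner plays $A_t$ and observes $m^*_{A_t}$ plus independent $\mathrm{Norm}(0,1)$ noise. The frequentist regret is
$$\mathrm{Regret}(T,m^*)=\mathbb E\sum_{t=1}^T\big(\max_i m^*_i-m^*_{A_t}\big).$$
If the mean vector is a random variable $M$ with prior $\Pi_0$, the Bayesian regret is $\mathrm{BayesRegret}(T)=\mathbb E\,\mathrm{Regret}(T,M)$.

Except in Theorem 5, $\Pi_0=\mathrm{Norm}(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Let $\mathcal G$ be the class of such priors with $(\Sigma_0)_{ii}\le1$ for all $i$.

Let $H_{t-1}$ be the history before time $t$, and let $N_{t,i}$ count the pulls of arm $i$ in it. The posterior is $\Pi_t=\mathrm{Norm}(\mu_t,\Sigma_t)$, where $\Sigma_t^{-1}=\Sigma_0^{-1}+\mathrm{diag}(N_t)$. Discarding the observations of other arms can only increase a variance, so
$$s_{t,i}^2:=(\Sigma_t)_{ii}\le\frac1{1/(\Sigma_0)_{ii}+N_{t,i}}.\tag{1}$$

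Unless stated otherwise, constants in $O,\Theta,\lesssim,\asymp$ may depend on $k$ and $\alpha$. We write $\bar\Phi$ for the standard normal upper tail and $\mathbf 1$ for the all-ones vector.

### 2.2 The Alpha Divergence and Its Minimizer

For distributions with densities $p$ and $q$,
$$D_\alpha(P,Q)=\frac{1-\int p^\alpha q^{1-\alpha}}{\alpha(1-\alpha)},$$
with $D_0(P,Q)=\mathrm{KL}(Q,P)$ and $D_1(P,Q)=\mathrm{KL}(P,Q)$.

An *$\alpha$-projection* of $P$ is a minimizer of $D_\alpha(P,Q)$ over Gaussians $Q$ with diagonal covariance. If $P$ is Gaussian, a projection exists and has the same mean as $P$ (Appendix A). Our results hold for any measurable choice among minimizers.

### 2.3 Problem Statement

At time $t$, the algorithm $\mathrm{TS}_\alpha$ computes an $\alpha$-projection $Q_t$ of the exact posterior $\Pi_t$. Let $\tau_{t,i}^2$ be the variances of $Q_t$. The algorithm draws
$$X_{t,i}=\mu_{t,i}+\tau_{t,i}\xi_{t,i}$$
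with independent standard normal $\xi_{t,i}$, and plays $A_t=\arg\max_iX_{t,i}$.

**Problem Statement.** How does the regret of $\mathrm{TS}_\alpha$ grow with $T$, as a function of $\alpha$ and $k$?

The answers involve the following exponent. Set $\gamma_1=0$ and, for $d\ge2$,
$$\gamma_d=\begin{cases}1,&\alpha\le1-1/d,\\ (d-1)(1-\alpha)/\alpha,&1-1/d<\alpha<1,\\ 0,&\alpha\ge1.\end{cases}$$

## 3 Motivating Example

The following informal calculation shows where a fractional exponent comes from. Appendix B.2 makes it rigorous.

**Example.** Take $k=2$ and $\alpha=0.6$. Let $M_1\sim\mathrm{Norm}(0,1)$. Let $M_2$ have mean $c>0$, negligible variance, and correlation close to 1 with $M_1$. Pulling arm 2 then teaches the learner almost nothing.

The divergence is unchanged when a coordinate is rescaled, so the projection responds to the correlation however small the variance of $M_2$ is. By Lemma 1 below, it gives arm 1 a variance close to $1/3$.

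Arm 1 is thus tried with probability about $e^{-3c^2/2}$ per round, although it is the better arm with probability about $e^{-c^2/2}$. Choose $c$ to make the first number $1/T$. With constant probability arm 1 is never tried, and the Bayesian regret is about $T\cdot T^{-1/3}=T^{2/3}$.

## 4 Regret Analysis When the Prior Is Worst-Case

The mechanism in the example turns out to be the worst possible, including its logarithmic factor.

**Theorem 1 (Bayesian Regret).** *Let $k\ge2$, $\alpha\in\mathbb R$ and $\gamma=\gamma_k$. Then $\mathrm{TS}_\alpha$ satisfies*
$$\sup_{\Pi_0\in\mathcal G}\mathrm{BayesRegret}(T)=\begin{cases}\Theta(T),&\alpha\le1-\frac1k,\\[3pt] \Theta\big(T^{\gamma}(\log T)^{-(1+\gamma)/2}\big),&1-\frac1k<\alpha<1-\frac1{2k-1},\\[3pt] \Theta(\sqrt T),&\alpha\ge1-\frac1{2k-1}.\end{cases}$$

In particular, reverse KL and the Hellinger distance fail already with two arms. Any fixed $\alpha<1$ fails once $k\ge1/(1-\alpha)$.

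The thresholds come from a sharp bound on the variance that a projection can lose.

**Lemma 1.** *Let $\mathrm{Norm}(\mu,\Psi)$ be an $\alpha$-projection of a $d$-dimensional $\mathrm{Norm}(\mu,\Sigma)$.*

1. *For every $i$, $(1-\gamma_d)\Sigma_{ii}\le\Psi_{ii}\le d\,\Sigma_{ii}$. If $\alpha\le1$, then also $\Psi_{ii}\le\Sigma_{ii}$.*
2. *If $\alpha<1$ and all correlations of $\Sigma$ tend to 1, then $\Psi_{ii}/\Sigma_{ii}\to1-\gamma_d$ for every $i$.*

So the $\sqrt T$ rate holds exactly when the projection is guaranteed to keep half of every variance.

### 4.1 Adding Forced Exploration

The algorithm of Phan et al. (2019, Theorem 3) plays a uniformly random arm with probability $p_t$ at time $t$, and otherwise samples from $Q_t$. We allow any deterministic schedule $(p_t)$, which may depend on $T$, $k$ and $\alpha$. To keep the cost of a uniform pull bounded, we use the class $\mathcal G'$ of priors in $\mathcal G$ with $\mu_0\in[-1,1]^k$.

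**Theorem 2 (Bayesian Regret).** *Let $\alpha<1-\frac1{2k-1}$, so that $\gamma=\gamma_k>1/2$. Then $\mathrm{TS}_\alpha$ with forced exploration satisfies*
$$\inf_{(p_t)}\ \sup_{\Pi_0\in\mathcal G'}\mathrm{BayesRegret}(T)=T^{\frac{2\gamma}{1+2\gamma}+o(1)}.$$

The new exponent lies strictly between $1/2$ and $\gamma$. A constant exploration rate attains it.

## 5 Regret Analysis When the Prior Is Fixed

The hard priors of Section 4 are nearly singular and depend on $T$. Polynomial regret also occurs with one non-singular prior at all large horizons. In this section, constants may depend on the prior, on $m^*$ and on $\eta$.

**Theorem 3 (Frequentist and Bayesian Regret).** *Let $k\ge2$, $\alpha\in\mathbb R$ and $\eta>0$. The following hold for $\mathrm{TS}_\alpha$.*

1. *For every Gaussian prior and every $m^*$, both regrets are $O(T^{\gamma_{k-1}+\eta})$. Both are also $O(T^{1-c})$ for some $c>0$ depending on the prior and on $\alpha$.*
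2. *If $\gamma_{k-1}>0$, there is a Gaussian prior whose Bayesian regret is $\Omega(T^{\gamma_{k-1}-\eta})$. With this prior, the same lower bound holds for the frequentist regret at every $m^*$ where arm $k$ is sub-optimal.*

One arm drops out because, under a fixed prior, the most frequently pulled arm becomes uncorrelated with the others. Only the remaining $k-1$ arms can shrink each other's variances. With two arms, every $\alpha$ therefore has regret $T^{o(1)}$ on every fixed problem. With three or more arms, this is true if and only if $\alpha\ge1$.

## 6 Regret Analysis When $\alpha\ge1$

For $\alpha>1$ the projection inflates variances, which raises the concern of over-exploration. The next bound shows that the cost is small, uniformly in $\alpha$ and $k$.

**Theorem 4 (Bayesian Regret).** *There is an absolute constant $c$ such that for all $\alpha\ge1$, all $k,T\ge2$ and all $\Pi_0\in\mathcal G$, the algorithm $\mathrm{TS}_\alpha$ satisfies*
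$$\mathrm{BayesRegret}(T)\le c\sqrt{kT\log k\,\log T}+c\,\big(k\log(kT)\big)^{3/2}.$$

No bound on the inference error is assumed. For $\alpha=1$, the error is $-\frac12\log\det$ of the posterior correlation matrix, which is unbounded over $\mathcal G$.

Outside the Gaussian family, the safe range shrinks to one point.

**Theorem 5 (Bayesian Regret).** *Let $k,T\ge2$. Consider finitely supported priors on $[0,1]^k$, and let $Q_t$ minimize $D_\alpha(\Pi_t,\cdot)$ over all product distributions.*

1. *If $\alpha=1$, the Bayesian regret is at most $c\sqrt{kT\log(kT)}$ for every prior, where $c$ is an absolute constant.*
2. *If $\alpha\ne1$, some prior has Bayesian regret at least $T/16$.*

## 7 Related Work

Most analyses of bandits with approximate inference begin with a bound on the error. Phan et al. (2019) assume one bounded $\alpha$-divergence. Huang et al. (2023) obtain logarithmic regret for a quantile-based algorithm under two bounded divergences, and Huang et al. (2024) treat linear bandits. Qin et al. (2022) bound the regret using the Hellinger error of the action distribution. Other work constructs sufficiently accurate samplers, using Langevin dynamics (Mazumdar et al., 2020) or a variational family richer than mean-field (Clavier et al., 2024). We know of no earlier regret rates for mean-field minimizers as a function of $\alpha$.

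Riquelme et al. (2018) compare the projections with $\alpha=0$ and $\alpha=1$ empirically in contextual linear bandits, and find that $\alpha=1$ over-explores. They factorize over regression weights. Our theorems concern factorization over arms and make no claim about their setting.

The stationarity condition for $\alpha$-projections is known (Minka, 2005; Margossian et al., 2025). Margossian et al. also order the projected variances, which gives the comparison between $\Psi_{ii}$ and $\Sigma_{ii}$ for $\alpha\ge0$. What Lemma 1 adds is the dependence on $d$, with the sharp constant $1-\gamma_d$. For two identical discrete variables, Lapidoth and Pfister (2016) compute the Rényi divergence to the nearest product distribution, which changes form at $\alpha=1/2$. That calculation underlies part 2 of Theorem 5.

Our proofs borrow several tools.

- Honda and Takemura (2014) showed that rare underestimates of the best arm can give Thompson sampling polynomial regret. Part 2 of Theorem 3 uses this mechanism.
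- The counting argument in Lemma 6 follows Agrawal and Goyal (2013).
- Lemma 7 is a correlation-gap inequality in the sense of Agrawal et al. (2012). Part 1 of Theorem 5 simply combines it with the confidence-bound argument of Russo and Van Roy (2014).
- Lemma 8 extends the elliptical potential lemma (see Abbasi-Yadkori et al., 2011), which is its case $\alpha=1$.

## 8 Conclusion

The best divergence for certifying an arbitrary approximation need not be the best one to minimize. For mean-field fits over the arms of a Gaussian bandit, the polynomial losses in $T$ all come from under-exploration, and the exponents $\gamma_k$ and $\gamma_{k-1}$ measure them exactly. Matching the marginals ($\alpha=1$) avoids these losses without forced exploration, and is the only choice that does so for general priors. We have assumed that the exact posterior is projected in every round. Methods that update the previous approximation need a separate analysis.

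## A Proof of Lemma 1

For $\Sigma\succ0$ and a positive diagonal matrix $\Psi$, put $R=\Psi^{-1/2}\Sigma\Psi^{-1/2}$. Thus $R_{ii}=\Sigma_{ii}/\Psi_{ii}$. Call the pair $(\Sigma,\Psi)$ *stationary* if $\alpha I+(1-\alpha)R\succ0$ and
$$G=(R-I)\big(\alpha I+(1-\alpha)R\big)^{-1}$$
has zero diagonal.

Rescaling the coordinates preserves both stationarity and the property of being a projection. If $\Sigma$ is block diagonal, stationarity holds block by block. We first show that projections are stationary, and then prove Lemma 1 for all stationary pairs.

**Lemma 2.** *An $\alpha$-projection of $\mathrm{Norm}(\mu,\Sigma)$ exists. Every projection has mean $\mu$ and a covariance $\Psi$ with $(\Sigma,\Psi)$ stationary. If $\Sigma$ ranges over a compact set of positive definite matrices, these pairs lie in a compact set of stationary pairs.*

*Proof.* On the interval $J=\{\lambda>0:\alpha+(1-\alpha)\lambda>0\}$ define
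$$f(\lambda)=\int_1^\lambda\frac{x-1}{x(\alpha+(1-\alpha)x)}\,dx.$$
This function is non-negative and tends to infinity at both ends of $J$. For $\alpha\notin\{0,1\}$,
$$\alpha(1-\alpha)f(\lambda)=\log(\alpha+(1-\alpha)\lambda)-(1-\alpha)\log\lambda.\tag{2}$$

The divergence to $\mathrm{Norm}(\nu,\Psi)$ is infinite unless the spectrum of $R$ lies in $J$. If it does, put
$$F=(\mu-\nu)^\top(\alpha\Psi+(1-\alpha)\Sigma)^{-1}(\mu-\nu)+\mathrm{tr}f(R).$$
Gaussian integration gives $\int p^\alpha q^{1-\alpha}=e^{-\alpha(1-\alpha)F/2}$ for $\alpha\notin\{0,1\}$, and $D_\alpha=F/2$ for $\alpha\in\{0,1\}$. In every case $D_\alpha$ is strictly increasing in $F$. So we must take $\nu=\mu$ and minimize $\mathrm{tr}f(R)$.

Given a compact set of matrices $\Sigma$, a suitable $\Psi=cI$ makes $\mathrm{tr}f(R)$ uniformly bounded. The minimization can therefore be restricted to those $\Psi$ for which the spectrum of $R$ lies in a fixed compact subset of $J$. Since $\Psi_{ii}=\Sigma_{ii}/R_{ii}$, the resulting pairs form a compact set, and a minimizer exists.

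Replace $\Psi_{ii}$ by $e^{-u}\Psi_{ii}$. The derivative of $\mathrm{tr}f(R)$ at $u=0$ is $(Rf'(R))_{ii}=G_{ii}$, which must vanish at a minimizer. This is a closed condition on the compact set above. ∎

*Proof of Lemma 1.* If $d=1$, stationarity gives $R=1$. If $\alpha=1$, it gives $R_{ii}=1$. Assume $d\ge2$ and $\alpha\ne1$. The matrices
$$K=I-(1-\alpha)G=(\alpha I+(1-\alpha)R)^{-1},\qquad C=I+\alpha G=RK$$
are positive definite and have unit diagonal.

*Part 1.* The inequality $(K^{-1})_{ii}\ge1/K_{ii}=1$ reads $(1-\alpha)(R_{ii}-1)\ge0$. Hence $\Psi_{ii}\le\Sigma_{ii}$ for $\alpha<1$, and $\Psi_{ii}\ge\Sigma_{ii}$ for $\alpha>1$.

For $\alpha\neq0$, the identity $\alpha K=I-(1-\alpha)C$ gives
$$R=\alpha C\,(I-(1-\alpha)C)^{-1}.$$
The eigenvalues of $C$ lie in $(0,d]$ because $\mathrm{tr}\,C=d$. If $1-1/d<\alpha<1$, it follows that
$$R\preceq\frac{\alpha}{1-d(1-\alpha)}\,C=\frac{C}{1-\gamma_d}.$$
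If $\alpha>1$, it follows that $R\succeq\alpha C/(1+d(\alpha-1))\succeq C/d$. Taking diagonal entries proves the remaining bounds.

*Part 2.* Rescale so that $\Sigma_{ii}=1$. Then $\Sigma\to\mathbf 1\mathbf 1^\top$.

Suppose $\alpha\le0$. If $\alpha=0$, stationarity says $(R^{-1})_{ii}=1$. If $\alpha<0$, it implies $R^{-1}\preceq(1+1/|\alpha|)I$. In both cases $\Psi_{ii}(\Sigma^{-1})_{ii}=(R^{-1})_{ii}$ is bounded. For $j\ne i$ we have $(\Sigma^{-1})_{ii}\ge1/(1-\Sigma_{ij}^2)\to\infty$, so $\Psi_{ii}\to0$.

Suppose $0<\alpha<1$. Then $\alpha C\preceq R$, so $\alpha\Psi^{1/2}C\Psi^{1/2}\preceq\Sigma$. Testing this on $e_i-e_j$ gives
$$\alpha\big(\sqrt{\Psi_{ii}}-\sqrt{\Psi_{jj}}\big)^2\le2(1-\Sigma_{ij})\to0.$$
By part 1, every limit point of $\Psi$ is thus $\psi I$ with $\psi\in[1-\gamma_d,1]$.

If $\psi>0$, then $R\to\mathbf 1\mathbf 1^\top/\psi$ along the subsequence, and $\mathrm{tr}\,C=d$ becomes
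$$\frac{d/\psi}{\alpha+(1-\alpha)d/\psi}=d,\qquad\text{that is,}\qquad\alpha\psi=1-d(1-\alpha).$$
For $\alpha\le1-1/d$ this is impossible, so $\psi=0$. For larger $\alpha$ we know that $\psi>0$, so $\psi=1-\gamma_d$. ∎

## B Proof of Theorem 1

The proof has three steps.

- Lemma 3 bounds the regret of one round by the probabilities of playing each arm.
- A dyadic summation gives the upper bounds.
- Lemma 4 reduces the lower bounds to a two-action problem.

Let $g(z)=\mathbb E(\xi-z)_+$ for a standard normal $\xi$. For $\beta\in(0,1/2]$ and $q\in(0,1]$, let
$$h(q)=q^\beta\big(\log(e^2/q)\big)^{\beta/2-1}.$$
Differentiation shows that $h$ is increasing and $h(q)/q$ is decreasing. Hence, for $q,u\in(0,1]$,
$$h(uq)\ge u\,h(q),\qquad h(q)\le h(u)(1+q/u).\tag{3}$$
For $z\ge0$ we have the standard estimates $\bar\Phi(z)\asymp e^{-z^2/2}/(1+z)$ and $g(z)\asymp e^{-z^2/2}/(1+z)^2$. They give
$$g(z)\asymp h\big(\bar\Phi(z/\sqrt\beta)\big).\tag{4}$$

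### B.1 Upper Bounds

Take $\beta=\min\{1/2,1-\gamma_k\}$. Define
$$q_{t,i}=\mathbb P(A_t=i\mid H_{t-1}),\qquad r_t=\mathbb E[\max_iM_i-M_{A_t}\mid H_{t-1}].$$

**Lemma 3.** *If $\beta>0$, then $r_t\lesssim\sum_is_{t,i}h(q_{t,i})$. If $\beta=0$, then $r_t\lesssim\sum_is_{t,i}$.*

*Proof.* Condition on $H_{t-1}$ and drop the index $t$. Let $\bar\mu=\max_i\mu_i$ and $z_i=(\bar\mu-\mu_i)/s_i$. Since $A$ and $M$ are conditionally independent,
$$r=(\mathbb E\max_iM_i-\bar\mu)+(\bar\mu-\mathbb E\mu_A).$$
The first term is at most $\sum_i\mathbb E(M_i-\bar\mu)_+=\sum_is_ig(z_i)$. For the second, use $\bar\mu\le\mathbb EX_A$, Hölder's inequality and $\tau_i\le\sqrt k\,s_i$:
$$\bar\mu-\mathbb E\mu_A\le\sum_i\tau_i\,\mathbb E[\xi_i;A=i]\lesssim\sum_is_iq_i^{3/4}.$$
This proves the case $\beta=0$.

For $\beta>0$ we have $q^{3/4}\lesssim h(q)$. Also, arm $i$ is played whenever $X_i>\bar\mu$ and $\xi_j<0$ for all $j\ne i$. Lemma 1 gives $\tau_i^2\ge\beta s_i^2$, so $q_i\ge2^{1-k}\bar\Phi(z_i/\sqrt\beta)$. By (3) and (4), $g(z_i)\lesssim h(q_i)$. ∎

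For $\beta=0$ the lemma gives regret $O(T)$. Suppose $\beta>0$ and fix an arm $i$. For integers $0\le j\le\log_2T$, define
$$B_j=\{t\le T:2^j\le1+N_{t,i}<2^{j+1}\},$$
$$L_j=\max\big\{\mathbb E|B_j|,\sqrt{2^jT}\big\},\qquad\ell_j=\log(e^2T/2^j).$$
Then $2^j\le L_j\le T$, $\sum_jL_j=O(T)$, and $\log(e^2L_j/2^j)\ge\ell_j/2$.

Arm $i$ is pulled at most $2^j$ times during $B_j$, and the event $t\in B_j$ is determined by $H_{t-1}$. Therefore $\mathbb E\sum_{t\in B_j}q_{t,i}\le2^j$. By (1), and by (3) with $u=2^j/L_j$,
$$\mathbb E\sum_{t\in B_j}s_{t,i}h(q_{t,i})\le2^{-j/2}\cdot2L_j\,h(2^j/L_j)\lesssim2^{-j(1/2-\beta)}L_j^{1-\beta}\ell_j^{\beta/2-1}.$$

If $\beta<1/2$, use $L_j\le T$ and split the sum over $j$ at $2^j=\sqrt T$. The geometric factor gives a total of $O(T^{1-\beta}(\log T)^{\beta/2-1})$. This is the middle bound of Theorem 1.

If $\beta=1/2$, which means $\alpha\ge1-\frac1{2k-1}$, Cauchy–Schwarz gives
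$$\sum_jL_j^{1/2}\ell_j^{-3/4}\le\Big(\sum_jL_j\Big)^{1/2}\Big(\sum_j\ell_j^{-3/2}\Big)^{1/2}=O(\sqrt T).$$

### B.2 Lower Bounds

The $\sqrt T$ bound holds for every algorithm. Take the prior $\mathrm{Norm}(0,vI)$ with $v=1/(4\pi T)$. Then $\mathbb E\max_iM_i\ge\sqrt{v/\pi}$, while
$$\mathbb EM_{A_t}\le(\mathbb E\|\mu_t\|^2)^{1/2}=(\mathrm{tr}\,\Sigma_0-\mathbb E\,\mathrm{tr}\,\Sigma_t)^{1/2}\le v\sqrt T.$$
So the regret is at least $\sqrt T/(4\pi)$.

Now suppose $\beta=1-\gamma_k<1/2$. For $s\in(0,1]$ and $c>0$, define the following *limit problem*. Let $\theta\sim\mathrm{Norm}(0,1)$. A safe action has known mean $sc$, and a risky action has mean $s\theta$ and standard normal noise. With $\mathrm{Norm}(\nu_t,\sigma_t^2)$ the posterior of $\theta$, the learner takes the risky action if and only if
$$\nu_t+\sqrt\beta\,\sigma_t\max_{i<k}\xi_{t,i}>c.\tag{5}$$
If there is forced exploration, a forced round is safe when the uniformly drawn arm is $k$, and risky otherwise.

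**Lemma 4.** *Fix $T$, $s$, $c$ and an exploration schedule, possibly zero. There are priors $\Pi^\delta\in\mathcal G$ with mean $(0,\dots,0,sc)$ for which the Bayesian regret of the algorithm has $\liminf_{\delta\to0}$ at least the Bayesian regret of the limit problem.*

*Proof.* Let $Z_i=\sqrt{1-\delta^2}\,\theta+\delta\zeta_i$, with independent standard normal $\zeta_i$. Set $M_i=sZ_i$ for $i<k$ and $M_k=s(c+\delta Z_k)$. Run all these problems and the limit problem with the same $\theta,\zeta,\xi$, reward noise and exploration draws.

Fix a sequence of arms of length $t-1$. In the Gaussian conditioning formula for $Z$, the covariance of the observations is at least $I$, so the formula is continuous at $\delta=0$. The posterior mean of $Z$ therefore tends to $\nu_t\mathbf 1$, and its covariance tends to $\sigma_t^2\mathbf 1\mathbf 1^\top$, where $\sigma_t>0$. All posterior correlations of $M$ thus tend to 1. By Lemma 1,
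$$X_{t,i}\to s(\nu_t+\sqrt\beta\,\sigma_t\xi_{t,i})\quad(i<k),\qquad X_{t,k}\to sc.$$

There are finitely many arm sequences, and for each of them equality in (5) has probability zero. By induction on $t$, almost surely and for all small enough $\delta$, arm $k$ is played exactly in the safe rounds of the limit problem. The non-negative variable $\sum_t(\max_iM_i-M_{A_t})$ then converges almost surely to its counterpart in the limit problem. Fatou's lemma finishes the proof. ∎

Take $s=1$ and no forced exploration. If $\beta=0$, choose $c=1$. The risky action is never taken, and the regret is $Tg(1)$.

If $\beta>0$ and $T\ge3$, choose $c$ with $\bar\Phi(c/\sqrt\beta)=1/T$. The event that all rounds are safe is independent of $\theta$ and has probability $(1-1/T)^{(k-1)T}\ge4^{1-k}$. By (4), the regret is at least
$$4^{1-k}\,Tg(c)\asymp T\,h(1/T)\asymp T^{1-\beta}(\log T)^{\beta/2-1}.$$
This proves Theorem 1. ∎

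## C Proof of Theorem 2

Let $\beta=1-\gamma\in[0,1/2)$ and $a=2\gamma/(1+2\gamma)$. Assume that $T$ is large.

**Upper bound.** Take $p_t=p=T^{a-1}$. For priors in $\mathcal G'$, the forced rounds cost $O(pT)$ in total.

Let $q_{t,i}$ be the probability that the sample from $Q_t$ selects arm $i$. The actual probability of playing it is $\tilde q_{t,i}\ge\max\{p/k,\,q_{t,i}/2\}$. By Lemma 3, an unforced round costs at most a constant times
$$\sum_is_{t,i}q_{t,i}^\beta\lesssim p^{\beta-1/2}\sum_is_{t,i}\tilde q_{t,i}^{1/2}.$$
By (1), $\mathbb E\sum_t\tilde q_{t,i}s_{t,i}^2\le1+\log T$. Cauchy–Schwarz now bounds the regret by
$$O\big(pT+p^{\beta-1/2}\sqrt{T\log T}\big)=O\big(T^a\sqrt{\log T}\big).$$

**Lower bound.** Let $n=T^a$. Suppose first that $\sum_tp_t>n$. Under any prior with mean $(1,0,\dots,0)$, a forced round costs at least $1-1/k$ in expectation. The regret is then at least $n/2$.

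Suppose instead that $\sum_tp_t\le n$. Apply Lemma 4 with
$$b=\sqrt{2\log(kT/n)},\qquad c=1+\sqrt\beta\,b,\qquad s=\frac1{\sqrt n\,\log T}.$$
Since $sc\le1$, the priors belong to $\mathcal G'$. The event $\theta\in[c+1,c+2]$ has probability at least $(n/T)^\beta T^{-o(1)}$. Condition on any such $\theta$.

Let $S(j)$ be the sum of the noise in the first $j$ risky pulls. After $j$ risky pulls, the posterior mean of $\theta$ is
$$\frac{js^2\theta+sS(j)}{1+js^2}\le js^2(c+2)+s|S(j)|.$$
We have $ns^2(c+2)\to0$. By Kolmogorov's maximal inequality, with probability at least $3/4$ the right side is below 1 for all $j\le8n$.

While the posterior mean is below 1, a risky pull requires either a forced round or $\max_{i<k}\xi_{t,i}>b$. The expected number of rounds of these two kinds is at most $n+kTe^{-b^2/2}=2n$. With probability at least $3/4$ there are fewer than $8n$ of them.

So with probability at least $1/2$ there are fewer than $8n$ risky pulls. Each safe round costs at least $s$. The regret is therefore at least
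$$\tfrac12(T-8n)\,s\,(n/T)^\beta\,T^{-o(1)}=T^{1-a/2-\beta(1-a)-o(1)}=T^{a-o(1)},$$
uniformly over schedules. ∎

## D Proof of Theorem 3

Part 1 follows from two lemmas.

- Lemma 5 shows that the variance bound for dimension $k-1$ eventually applies.
- Lemma 6 turns a variance bound into a regret bound.

We then construct the prior for part 2. Throughout, $S_i(n)$ is the sum of the noise in the first $n$ pulls of arm $i$, with all noise drawn in advance.

### D.1 Upper Bounds

**Lemma 5.** *Fix a Gaussian prior. The ratios $\tau_{t,i}^2/s_{t,i}^2$ are bounded away from zero over all times, arms and histories. For every $\beta<1-\gamma_{k-1}$, there is a deterministic $t_0$ such that they are all at least $\beta$ when $t\ge t_0$.*

*Proof.* Rescale the coordinates so that the posterior precision has unit diagonal, and call the result $P_t$. The ratios do not change.

Choose $\lambda\in(0,1]$ with $\Sigma_0^{-1}\succeq\lambda\,\mathrm{Diag}(\Sigma_0^{-1})$, where $\mathrm{Diag}$ keeps only the diagonal. Adding a non-negative diagonal matrix to the precision preserves this inequality. Hence $\lambda I\preceq P_t\preceq kI$, and the first claim follows from the compactness in Lemma 2.

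Some arm $j$ has $N_{t,j}\ge(t-1)/k$. The off-diagonal entries in row $j$ of $P_t$ are then $O(t^{-1/2})$. Suppose that a ratio is below $\beta$ along a sequence of histories with $t\to\infty$. Pass to a subsequence on which $j$ and the offending arm are fixed and, by Lemma 2, the rescaled pairs converge to a stationary pair.

The limit is block diagonal, with blocks of sizes 1 and $k-1$. Applying Lemma 1 to each block shows that all its ratios are at least $1-\gamma_{k-1}>\beta$. This is a contradiction. ∎

**Lemma 6.** *Fix a Gaussian prior and $0<\omega<\beta\le1$. Suppose that $\tau_{t,i}^2\ge\beta s_{t,i}^2$ for all arms, all histories and all $t\ge t_0$. Then both regrets are $O(T^{1-\omega}(\log T)^{k+1})$.*

*Proof.* Condition on the mean vector $m$ and on all reward noise, so that only the $\xi_{t,i}$ remain random. The constants below do not depend on $m$. Set
$$V^2=(m-\mu_0)^\top\Sigma_0^{-1}(m-\mu_0)+\sum_i\max_{1\le n\le T}\frac{S_i(n)^2}{n}.$$
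For $x=\mu_t-m$ we have $\Sigma_t^{-1}x=\Sigma_0^{-1}(\mu_0-m)+(S_i(N_{t,i}))_i$. Cauchy–Schwarz gives $x^\top\Sigma_t^{-1}x\le V(x^\top\Sigma_t^{-1}x)^{1/2}$. Therefore $|\mu_{t,i}-m_i|\le Vs_{t,i}$ for all $t\le T$.

Say arm 1 is optimal and arm $i$ has gap $\Delta>0$. Put
$$y=m_1-\Delta/2,\qquad b=\sqrt{2\log T},\qquad n_0=\frac{4(V+\sqrt k\,b)^2}{\Delta^2},\qquad p=\bar\Phi(V/\sqrt\beta).$$
If $N_{t,j}>n_0$ and $|\xi_{t,j}|\le b$, then $|X_{t,j}-m_j|<\Delta/2$ by (1) and Lemma 1. Also $\mathbb P(|\xi_{t,j}|>b)\le1/T$. Each pull of arm $i$ at a time $t\ge t_0$ falls into one of three cases.

- $X_{t,i}>y$. The expected number of such pulls is at most $n_0+2$.
- $\max_jX_{t,j}\le y$ and $N_{t,1}>n_0$. The expected number of such rounds is at most 1.
- $\max_jX_{t,j}\le y$ and $N_{t,1}\le n_0$. Given the past, the coordinates of $X_t$ are independent and $\mathbb P(X_{t,1}>y)\ge p$. So arm 1 is played with conditional probability at least $p\,\mathbb P(\max_jX_{t,j}\le y)$. The expected number of such rounds is thus at most $(n_0+1)/p$.

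The expected number of pulls of arm $i$ is therefore $O(\min\{T,(n_0+1)/p\})$. Fix $\rho\in(\omega/\beta,1)$ and use $\min\{T,u\}\le T^{1-\omega}u^\omega$. The conditional regret due to arm $i$ is then
$$O\Big(T^{1-\omega}\log T\,\big(\Delta+\Delta^{1-2\omega}\big)\,e^{\rho V^2/2}\Big).\tag{6}$$

To average over the noise, choose $a\in(1,1/\rho)$ and cover $[1,T]$ by $O(\log T)$ intervals $[a^j,a^{j+1})$. Doob's inequality on each interval gives
$$\mathbb P\Big(\max_{n\le T}|S_i(n)|/\sqrt n>z\Big)\lesssim e^{-z^2/(2a)}\log T.$$
Integrating this tail and using independence across arms,
$$\mathbb E\big[e^{\rho V^2/2}\mid m\big]\lesssim(\log T)^k\exp\Big(\frac\rho2(m-\mu_0)^\top\Sigma_0^{-1}(m-\mu_0)\Big).$$
With (6), this proves the frequentist bound.

Since $\rho<1$, the last exponential times the prior density is proportional to a non-singular Gaussian density. Every positive gap has the form $|m_i-m_j|$, and $1-2\omega>-1$. So the bound is integrable over the prior, which proves the Bayesian bound. ∎

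### D.2 Lower Bounds

Here $k\ge3$ and $\alpha<1$. Fix $\varepsilon\in(0,1)$ and let $\sigma^2=1-\gamma_{k-1}+\varepsilon$. Take a centered prior in which $M_k\sim\mathrm{Norm}(0,1)$ is independent of the other arms, and the other arms have covariance
$$v\big((1-\delta^2)\mathbf 1\mathbf 1^\top+\delta^2I\big).$$

Suppose arm 1 has been pulled once, with reward $Y$, and all other pulls were of arm $k$. For $i<k$, the posterior mean is $a_iY$ with $a_i\ge v(1-\delta^2)/(1+v)$. The posterior covariance of these $k-1$ arms does not depend on the pulls of arm $k$. It tends to $\frac v{1+v}\mathbf 1\mathbf 1^\top$ as $\delta\to0$.

Apply Lemma 1 to each block. We can fix $v$ large and then $\delta$ small so that, after every such history,
$$a_i\ge1-\varepsilon\quad\text{and}\quad\tau_{t,i}\le\sigma\quad(i<k),\qquad\tau_{t,k}=s_{t,k}.$$
This prior does not depend on $T$ or $m^*$.

Let $\|m^*\|_\infty\le L$ and $b=\sqrt{2\log(kT)}$. Consider four independent events.

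1. $\xi_{1,1}>0>\xi_{1,j}$ for all $j\ne1$. This has probability $2^{-k}$.
2. $\xi_{t,i}\le b$ for all $2\le t\le T$ and $i<k$. This has probability at least $1/2$.
3. For all $n\ge0$,
$$\frac{nm^*_k+S_k(n)}{n+1}+\frac{\xi_{n+2,k}}{\sqrt{n+1}}\ge-c.$$
The random terms tend to zero almost surely, so some $c=c(L)>0$ gives this event probability at least $1/2$.
4. The first reward of arm 1 is below $-(c+\sigma b)/(1-\varepsilon)$. This has probability $T^{-\sigma^2/(1-\varepsilon)^2-o(1)}$, uniformly over $\|m^*\|_\infty\le L$.

On their intersection, arm 1 is played first. By induction, $X_{t,i}<-c\le X_{t,k}$ for all $i<k$ and $2\le t\le T$, so arm $k$ is played from then on. Hence
$$\mathrm{Regret}(T,m^*)\ge\big(\max_im_i^*-m_k^*\big)\,T^{1-\sigma^2/(1-\varepsilon)^2-o(1)}.$$
For small $\varepsilon$, we have $1-\sigma^2/(1-\varepsilon)^2>\gamma_{k-1}-\eta$. Integrating over $m^*\in[-1,1]^k$ gives the Bayesian bound. ∎

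## E Proofs of Theorems 4 and 5

The upper bounds rest on two lemmas.

- Lemma 7 bounds the regret by the sampling noise of the arm that is played.
- Lemma 8 controls the variance of that noise over time in the Gaussian case.

**Lemma 7.** *Let $M$ be an integrable random vector with mean $\mu$, and let $\bar\mu=\max_i\mu_i$. Let $X$ have independent coordinates and mean $\mu$, with $\mathbb P(X_i>y)\ge\mathbb P(M_i>y)$ for all $i$ and all $y\ge\bar\mu$. If $A=\arg\max_iX_i$, then*
$$\mathbb E\max_iM_i-\mathbb E\mu_A\le3\,\mathbb E|X_A-\mu_A|.$$

*Proof.* For $y\ge\bar\mu$, let $u=\sum_i\mathbb P(X_i>y)$. Then
$$\mathbb P(\max_iM_i>y)\le\min\{1,u\}\le2(1-e^{-u})\le2\,\mathbb P(X_A>y).$$
Integrating over $y$ gives $\mathbb E\max_iM_i-\bar\mu\le2\,\mathbb E(X_A-\bar\mu)_+\le2\,\mathbb E|X_A-\mu_A|$. Add the inequality $\bar\mu-\mathbb E\mu_A\le\mathbb E(X_A-\mu_A)$. ∎

**Lemma 8.** *If $\alpha\ge1$ and $\Pi_0\in\mathcal G$, then for every sequence of arms,*
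$$\sum_{t=1}^T\log(1+\tau_{t,A_t}^2)\le k\log(1+T).$$

*Proof.* For $\Lambda\succ0$ define
$$U(\Lambda)=\max_W\ \big[(\alpha-1)\log\det W+\log\det B\big],\qquad B=\alpha\Lambda-(\alpha-1)W,$$
where $W$ ranges over positive diagonal matrices with $B\succ0$. The function $U$ is increasing in the positive semidefinite order, and $U(c\Lambda)=U(\Lambda)+\alpha k\log c$.

Let $\Psi$ be the covariance of a projection for $\Sigma=\Lambda^{-1}$. Then $W=\Psi^{-1}$ is a maximizer. This is trivial for $\alpha=1$. For $\alpha>1$ it follows from (2), since the bracket equals $\alpha\log\det\Lambda-\alpha(\alpha-1)\,\mathrm{tr}f(R)$. At this maximizer $B^{-1}=\Psi^{1/2}C\Psi^{1/2}$, with $C$ as in Appendix A. So $(B^{-1})_{ii}=(W^{-1})_{ii}=\Psi_{ii}$.

Adding $e_ie_i^\top$ to both $\Lambda$ and $W$ adds $e_ie_i^\top$ to $B$. The matrix determinant lemma gives
$$U(\Lambda+e_ie_i^\top)\ge U(\Lambda)+\alpha\log(1+\Psi_{ii}).$$
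Sum this over time. Since $(\Sigma_0)_{ii}\le1$, we have $e_ie_i^\top\preceq\Sigma_0^{-1}$, and so $\Sigma_{T+1}^{-1}\preceq(1+T)\Sigma_0^{-1}$. The total increase of $U$ is therefore at most $\alpha k\log(1+T)$. ∎

### E.1 Proof of Theorem 4

By Lemma 1, $s_{t,i}\le\tau_{t,i}\le\sqrt k$, so Lemma 7 applies given $H_{t-1}$. Let $z_t=\max_i|\xi_{t,i}|$ and $\ell_t=\log(1+\tau_{t,A_t}^2)$. Treating the cases $\tau_{t,A_t}\le1$ and $\tau_{t,A_t}>1$ separately gives $\tau_{t,A_t}\le\sqrt{2\ell_t}+2\sqrt k\,\ell_t$.

By Lemmas 7 and 8 and Cauchy–Schwarz,
$$\begin{aligned}\mathrm{BayesRegret}(T)&\le3\,\mathbb E\sum_t\tau_{t,A_t}z_t\\&\le3\sqrt{2kT\log(1+T)\,\mathbb Ez_1^2}+6k^{3/2}\log(1+T)\,\mathbb E\max_{t\le T}z_t.\end{aligned}$$
Finally, $\mathbb Ez_1^2=O(\log k)$ and $\mathbb E\max_tz_t=O(\sqrt{\log(kT)})$, with absolute constants. ∎

### E.2 Proof of Theorem 5

**Part 1.** The minimizer is the product of the posterior marginals, so Lemma 7 applies to $X_t\sim Q_t$. Let $\hat m_{t,i}$ be the empirical mean clipped to $[0,1]$, or 0 if the arm has not been pulled. Put
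$$b_{t,i}=\sqrt{\frac{4\log(kT)}{\max\{1,N_{t,i}\}}},\qquad u_{t,i}=\big(|X_{t,i}-\hat m_{t,i}|-b_{t,i}\big)_+\le1.$$
The pair $(X_{t,i},H_{t-1})$ has the same law as $(M_i,H_{t-1})$. A union bound over the values of $N_{t,i}$ therefore gives $\mathbb Eu_{t,i}\le1/(kT)$.

By Jensen's inequality, the posterior mean satisfies $|\mu_{t,i}-\hat m_{t,i}|\le b_{t,i}+\mathbb E[u_{t,i}\mid H_{t-1}]$. Hence
$$\mathbb E|X_{t,A_t}-\mu_{t,A_t}|\le2\,\mathbb Eb_{t,A_t}+2/T.$$
The claim follows from $\sum_tb_{t,A_t}\le6\sqrt{kT\log(kT)}$.

**Part 2.** Take $n\ge2$ and atoms $x_0,\dots,x_n$. Give $x_0$ prior weight $1/2$, and each other atom weight $1/(2n)$. The second coordinate of $x_j$ is $1/2+\delta j/n$, and any later coordinates are zero.

The first coordinates are distinct. Each is either *low*, in $[0,1/4]$, or *high*, in $[3/4,1]$. For $\alpha<1$, make $x_0$ low and the other atoms high. For $\alpha>1$, do the reverse.

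Let $w_j>0$ be the posterior weights, and suppose that $w_0$ is the unique largest. The factors of a minimizer beyond the second are point masses at zero. Let $a_j$ and $b_j$ be the masses that its first two factors give to the corresponding coordinates of $x_j$.

For $\alpha>0$, the objective is $\sum_jw_j^\alpha(a_jb_j)^{1-\alpha}$, to be maximized if $\alpha<1$ and minimized if $\alpha>1$. Replacing $a$ and $b$ by their average shows that $a=b$ at an optimum. There are three cases.

- If $\alpha>1/2$, the objective $\sum_jw_j^\alpha a_j^{2-2\alpha}$ is strictly concave for $\alpha<1$ and strictly convex for $\alpha>1$. Its unique optimum is $a_j\propto w_j^\kappa$, where $\kappa=\alpha/(2\alpha-1)$.
- If $0<\alpha\le1/2$, the objective is at most $\sum_jw_j^\alpha a_j\le w_0^\alpha$. Only the point mass at $x_0$ attains this value.
- If $\alpha\le0$, a finite divergence requires $Q\ll\Pi_t$. A product distribution with this property is a point mass at an atom, and $x_0$ is the best choice.

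We have $\kappa>1$ for $1/2<\alpha<1$, and $\kappa<1$ for $\alpha>1$. So in all cases, at the prior weights, the mass that $a$ gives to high values tends to zero as $n\to\infty$. Fix $n$ so that this mass is below $1/(4T)$.

Arm 2 is played unless a high value is drawn. As $\delta\to0$, the posterior weights after at most $T$ pulls of arm 2 converge to the prior weights, whichever atom is true. Given any true atom, the probability of playing arm 2 in all $T$ rounds therefore has limit at least $3/4$.

The true atom is high with probability $1/2$, and arm 2 then has gap at least $1/4-\delta$. The Bayesian regret thus has $\liminf_{\delta\to0}$ at least $3T/32$, which exceeds $T/16$. ∎
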